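# The bipartite travelling salesman problem: Solvable cases and subexponential time in the plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** The bipartite travelling salesman problem (BTSP) asks for a shortest tour through $n$ cities that alternates between blue and red cities. Optimal bipartite tours in the plane may cross themselves, so the classical methods for the planar TSP do not apply. We show that the planar BTSP can nevertheless be solved in $n^{O(h+\sqrt m)}$ time if all but $m$ cities lie on the $h$ outermost convex layers. This holds for every colouring and every norm, and more generally for a class of matrices defined by four-point inequalities. Hence the BTSP is polynomially solvable on any fixed number of parallel lines or nested convex curves, and every planar instance can be solved in $n^{O(\sqrt n)}$ time. If the red cities are collinear and distances are Euclidean, then $n^{O(\log n)}$ time suffices in any dimension.

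On the negative side, the Euclidean BTSP is NP-hard for cities on four lines. Under the Exponential Time Hypothesis it cannot be solved in $2^{o(\sqrt n)}$ time in that case and, unlike the TSP, it cannot be solved in $2^{o(n)}$ time in three dimensions.

**Keywords.** Combinatorial optimisation, bipartite travelling salesman problem, polynomially solvable case, convex layers, subexponential algorithm.

## 1 Introduction

Many tractable cases of the *travelling salesman problem* (TSP) rest on the fact that a shortest tour in the plane does not cross itself (see the survey [6]). Polynomial time algorithms are known for cities on a fixed number of parallel lines [23], on a convex polygon and a fixed number of parallel lines [10], and on a convex polygon with few inner points [8]. The same fact yields an $n^{O(\sqrt n)}$ algorithm for arbitrary points in the plane [16]. In every fixed dimension $d\ge2$ the Euclidean TSP can be solved in $2^{O(n^{1-1/d})}$ time [3].

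In the *bipartite travelling salesman problem* (BTSP) half of the cities are blue and half are red, and the colours have to alternate along the tour. There is only one way to uncross two blue–red edges, and it may split the tour into two cycles. Crossings are therefore unavoidable. This paper asks how much of the geometric theory of the TSP survives.

**Motivation and previous work.** The BTSP models a crane that moves containers one at a time from trains (red cities) to storage positions (blue cities); see Deineko, Klinz and Woeginger [9]. These authors point out that very few solvable cases of the BTSP are known. They prove that the problem is pyramidally solvable on Van der Veen matrices when the colouring follows the parity of the indices, and that it is NP-hard on these matrices in general.

The first solvable case was Halton's shoelace problem [14], which was extended in [20] and [11]. Collinear points were studied in [2]. The most general geometric result is due to García and Tejel [13]. They solve the BTSP in $O(n^6)$ time for arbitrarily coloured points in convex position, and more generally for Kalmanson matrices. We know of no earlier polynomial time algorithm for three parallel lines or for two nested convex polygons. For arbitrary points in the plane we know only of algorithms that ignore the geometry and take $2^{\Theta(n)}$ time (see [21]).

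**Contribution and organisation of the paper.** Our main result, Theorem 4.1, solves the planar BTSP in $n^{O(h+\sqrt m)}$ time if all but $m$ cities lie on $h$ convex layers. Together with the other results it gives the following picture of the Euclidean BTSP. The two bounds that exclude running times assume the Exponential Time Hypothesis (ETH).

| Position of the cities | Result |
|---|---|
| On $h$ parallel lines or $h$ nested convex curves | $n^{O(h)}$ time |
| Convex position, except for $m$ inner points | $n^{O(1+\sqrt m)}$ time |
| Anywhere in the plane | $n^{O(\sqrt n)}$ time |
| Red on one line, blue anywhere in $\mathbb R^d$ | $n^{O(\log n)}$ time |
| Each colour on two parallel lines in the plane | NP-hard, not in $2^{o(\sqrt n)}$ time |
| Red on two skew lines, blue anywhere in $\mathbb R^3$ | not in $2^{o(n)}$ time |

The starting point is that the crossing pairs of edges in a suitable optimal tour form an outerplanar graph. A single edge may still be crossed many times. The main work is to show that such crossings cannot shield one convex layer from the next.

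Several of our tools have precedents. Exchange arguments that restrict crossing patterns appear in [13] for convex position and in [18, 19] for tours in planar graphs. Dynamic programming over a restricted family of subsets is taken from [18, 19]. Convex layers were used for crossing-free structures in [1]. Crossing graphs with an excluded minor are related to treewidth in [15], for points on a circle. The fact that one colour class covers all edges is exploited in [5] for crossing-free bichromatic trees.

Section 2 contains the definitions and Section 3 the hardness results. Section 4 states the main theorem and analyses the structure of optimal tours. Section 5 turns this structure into an algorithm, and Section 6 lists open questions.

## 2 Definitions and preliminaries

An instance consists of a set $K_1$ of $k\ge2$ blue cities, a set $K_2$ of $k$ red cities, and a symmetric $n\times n$ matrix $C=(c_{ij})$, where $n=2k$. A *tour* is a Hamiltonian cycle in which every edge joins a blue and a red city. An edge *leaves* a set if exactly one of its ends lies in the set. As usual for exact geometric algorithms, our upper bounds count arithmetic operations, comparisons and square roots at unit cost.

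A *layout* places the cities at distinct points of the plane, no three on a line. Edges are drawn as segments. Two edges *cross* if they share a point that is interior to both. We call $C$ a *quadrangle matrix* for the layout if

$$
c_{br'}+c_{b'r}\le c_{br}+c_{b'r'}\qquad\text{for all } b,b'\in K_1,\ r,r'\in K_2\text{ such that } br \text{ crosses } b'r'. \tag{1}
$$

The entries need not be non-negative or satisfy the triangle inequality. Every Kalmanson matrix is a quadrangle matrix for a layout in convex position.

The first *layer* $L_1$ consists of the cities on the boundary of the convex hull of all cities. The layer $L_2$ is defined in the same way for the remaining cities, and so on. We use this definition also when cities coincide or are collinear. The next lemma removes such degeneracies.

**Lemma 2.1.** *Let $C$ be the distance matrix, in any norm, of $n$ arbitrary points in the plane. In polynomial time one can find a layout that has the same layers and for which $C$ is a quadrangle matrix.*

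*Proof.* If the closed segments $br$ and $b'r'$ share a point, the triangle inequality at that point gives the inequality in (1). We therefore keep $C$ and move the points so little that disjoint segments stay disjoint, and that each layer stays in the interior of the hull of the preceding one.

First spread coinciding cities along the boundary of the hull of their layer (along a short segment, if this hull is a point). Next bend each side of each hull outwards into a flat parabolic arc. Every layer is now in strictly convex position. Finally move the cities one by one, by still smaller amounts, off the lines spanned by the other cities. Admissible step sizes are obtained from the smallest positive distance between a city and a segment or line spanned by cities. □

We use three known results.

- **(R1)** A *grid graph* is a finite induced subgraph of the lattice $\mathbb Z^2$. Deciding whether a grid graph with $n$ vertices has a Hamiltonian cycle is NP-complete [17]. Under ETH it cannot be done in $2^{o(\sqrt n)}$ time [4].
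- **(R2)** Under ETH, Hamiltonicity of a graph with $N$ vertices and $M$ edges cannot be decided in $2^{o(N+M)}$ time [7, Chapter 14].
- **(R3)** A planar graph without a $g\times g$ grid minor has treewidth less than $6g$ [22].

Statement (R2) also holds for bipartite graphs. To see this, replace each vertex $v$ by a path $v_1v_2v_3v_4$ and each edge $uv$ by the two edges $u_4v_1$ and $v_4u_1$. For treewidth and nice tree decompositions we refer to [7, Chapter 7].

## 3 Hardness results for the Euclidean BTSP

We begin with the limits of what an algorithm can achieve. Both reductions produce distinct points with polynomially bounded integer coordinates. The first one winds a grid graph around the origin.

**Theorem 3.1.** *Finding an optimal tour for the planar Euclidean BTSP is NP-hard, even if the red cities lie on two parallel lines and the blue cities lie on two lines perpendicular to them. Under ETH this case cannot be solved in $2^{o(\sqrt n)}$ time.*

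*Proof.* Let $G$ be a grid graph with $n\ge4$ vertices. We may assume that $G$ is connected, lies in $\{1,\dots,n\}^2$, and has equally many vertices of each parity. Let $D=10n^3$, and let $\rho(x,y)=(-y,x)$ be the rotation by a right angle. For a vertex $v=(a,b)$ put

$$
d_v=a+b,\qquad y_v=a-b,\qquad t_v=D-2nd_v+y_v .
$$

Then $D-5n^2\le t_v\le D$. Place city $v$ at the point $\rho^{d_v}(t_v+n,\,t_v-n)$. Colour it blue if $d_v$ is even and red otherwise. The blue cities lie on the lines $x-y=\pm2n$ and the red cities on the lines $x+y=\pm 2n$. Two cities on the same line have the same $d_v$ modulo 4, and hence different values $t_v$.

Consider two cities $u,v$ of different colours, named so that $d_v\equiv d_u+1 \pmod 4$. Their distance is $\sqrt{s^2+\delta^2}$, where

$$
s=t_u+t_v,\qquad \delta=t_u-t_v-2n=2n(d_v-d_u-1)+y_u-y_v .
$$

The number $\delta$ is odd. If $d_v\ne d_u+1$, then $|\delta|\ge 6n$. So $|\delta|=1$ holds exactly if $d_v=d_u+1$ and $|y_u-y_v|=1$, that is, if $uv$ is an edge of $G$. Otherwise $|\delta|\ge3$.

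The values $s$ sum to $2\sum_v t_v$ along every tour, so only the *excess* $\sqrt{s^2+\delta^2}-s$ of each edge matters. For $|\delta|=1$ it lies between $1/(2s+1)$ and $1/(2s)$. For $|\delta|\ge3$ it is at least $9/(2s+3)$. A Hamiltonian cycle of $G$ therefore has total excess at most

$$
\frac{n}{4D-20n^2}\le\frac{n+1}{4D},
$$

and every other tour has total excess at least

$$
\frac{n+8}{4D+3}\ge\frac{n+7}{4D}.
$$

If $G$ is Hamiltonian, every optimal tour is thus a Hamiltonian cycle of $G$. The theorem follows from (R1). □

The second reduction uses the classical fact that points on two skew lines have a Voronoi diagram of quadratic size. Its edge gadget plays the role of the tentacles in [17].

**Theorem 3.2.** *Under ETH the Euclidean BTSP in $\mathbb R^3$ cannot be solved in $2^{o(n)}$ time, even if all red cities lie on two fixed skew lines.*

*Proof.* Let $G$ be a bipartite graph with sides $A$ and $B$, vertices $1,\dots,N$ and edges $1,\dots,M$. We may assume that $|A|=|B|$ and that all degrees are at least 2.

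*Red cities.* For each vertex $i$ we place a group of coinciding cities, called *hub $i$*, at $(i,0,0)$. It contains $\deg(i)-1$ cities if $i\in A$, and one city if $i\in B$. For each edge $j$ we add the cities $r_j=(0,4j-2,1)$ and $r'_j=(0,4j,1)$.

*Blue cities.* For integers $i$ and $y$, let $\eta\in\{0,1\}$ be the parity of $y$ and define

$$
\beta(i,y)=(i,y,z),\qquad z=\tfrac12\,(i^2+\eta+1-y^2),\qquad R=\sqrt{y^2+z^2}.
$$

The squared distance from $\beta(i,y)$ to $(i',0,0)$ is $R^2+(i-i')^2$. Its squared distance to $(0,y',1)$ is $R^2+(y-y')^2-\eta$. For each edge $j=uv$ with $u\in A$ and $v\in B$ we add three blue cities:

- $p_j=\beta(u,4j-2)$, whose nearest red cities are $r_j$ and those in hub $u$;
- $q_j=\beta(u,4j-1)$, whose nearest red cities are $r_j$, $r'_j$ and those in hub $u$;
- $q'_j=\beta(v,4j-1)$, whose nearest red cities are $r_j$, $r'_j$ and those in hub $v$.

There are $3M$ cities of each colour. Call a tour *tight* if it joins each blue city to two of its nearest red cities. A tight tour has length $2\sum R$, where the sum runs over the blue cities. Every other tour is longer than this by at least $\gamma=1/(2R_{\max}+1)$.

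*Claim.* A tight tour exists if and only if $G$ is Hamiltonian.

*Proof of the Claim.* In a tight tour, $r'_j$ is adjacent to $q_j$ and $q'_j$. The city $r_j$ cannot also be adjacent to both, as this would close a cycle of length 4. So $r_j$ is adjacent to $p_j$ and to one of $q_j,q'_j$. Writing $u$ and $v$ for cities of the corresponding hubs, the tour contains one of the paths

$$
\langle u,p_j,r_j,q_j,r'_j,q'_j,v\rangle\qquad\text{or}\qquad\langle u,p_j,r_j,q'_j,r'_j,q_j,u\rangle .
$$

In the first case we call edge $j$ *selected*. Hub $v\in B$ receives two path ends, so two edges at $v$ are selected. Hub $u\in A$ receives $2\deg(u)-2$ path ends, so two edges at $u$ are selected. The tour visits all hubs and changes hub only along selected edges. Hence the selected edges form a Hamiltonian cycle.

Conversely, follow a Hamiltonian cycle using paths of the first kind. At each $u\in A$, link the $\deg(u)-1$ cities of the hub by the $\deg(u)-2$ paths of the second kind that belong to the remaining edges at $u$. This gives a tight tour and proves the claim.

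Finally, separate the cities of each hub by moving them along the $x$-axis by less than $\gamma/(4n)$. If a tight tour existed, every optimal tour is still one of the formerly tight tours. Since $1/\gamma$ is polynomially bounded, we can do this so that scaling gives polynomially bounded integer coordinates. As $n=6M$, the theorem follows from (R2). □

## 4 The structure of optimal tours on quadrangle matrices

We now turn to the main result.

**Theorem 4.1.** *Let $C$ be a quadrangle matrix for a given layout, and let $h\ge1$.*

*(a) If all but $m$ cities lie in $L_1\cup\dots\cup L_h$, then the BTSP can be solved in $n^{O(h+\sqrt m)}$ time.*

*(b) If all red cities lie in $L_1\cup\dots\cup L_h$, then the BTSP can be solved in $n^{O(h+\log n)}$ time.*

The proof occupies this section and the next. The cities outside $L_1\cup\dots\cup L_h$ are called *inner* cities. We may assume that $|L_h|\ge3$. Otherwise we replace $h$ by the index of the last layer with at least three cities, and both statements follow from (a) with $m\le2$. Let $P_j$ be the convex hull of $L_j$ for $j\le h$.

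For the analysis we perturb the layout without changing the orientation of any triple of cities. This preserves the layers and the crossing pairs. We may then assume that the cities have distinct $x$-coordinates. We may also assume that, among the segments spanned by two cities and the vertical lines through cities, no three meet in a point other than a city.

### The crossings of an optimal tour

Among all optimal tours for $C$, fix a tour $\tau$ whose Euclidean length in the layout is smallest. Its *crossing graph* $H$ has the $n$ edges of $\tau$ as vertices, and two of them are adjacent if they cross. A *crossing* is a point where two edges of $\tau$ cross.

**Lemma 4.2.** *The tour $\tau$ has no four distinct edges $e,g,f,g'$, in this cyclic order, such that $e$ crosses $f$ and $g$ crosses $g'$.*

*Proof.* To *exchange* two crossing edges $br$ and $b'r'$ means to replace them by $br'$ and $b'r$. By (1) this does not increase the cost, and it strictly decreases the Euclidean length. So neither one exchange nor two exchanges on disjoint pairs of edges can turn $\tau$ into a tour.

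Orient $\tau$. Suppose that two crossing edges are traversed as $b\to r$ and $r'\to b'$. Their exchange reverses the part of $\tau$ from $r$ to $r'$ and yields a tour, which is impossible. Hence crossing edges $u\to v$ and $u'\to v'$ always start in cities of the same colour, and their exchange produces $u\to v'$ and $u'\to v$.

Now suppose that $\tau$ reads $e,T_1,g,T_2,f,T_3,g',T_4$, where each $T_i$ is a directed path or a single city. Exchanging $e$ with $f$ and $g$ with $g'$ links these paths in the cyclic order $T_1,T_4,T_3,T_2$. This is a tour, a contradiction. □

If the vertices of $H$ are placed on a circle in tour order, its edges thus become non-crossing chords. So $H$ is outerplanar, and we obtain three properties.

- **(H1)** If $e$ crosses $f$, then no path in $H-\{e,f\}$ joins the two parts into which $e$ and $f$ divide the tour.
- **(H2)** There are at most $2q$ crossings among any $q$ edges of $\tau$.
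- **(H3)** $H$ contains no $K_{2,3}$.

A *pocket* is a convex polygon whose interior avoids $\tau$, whose sides lie on edges of $\tau$, and whose corners are crossings. The edges that carry its sides form a cycle in $H$. No crossing lies in the relative interior of a side, since one of the two crossing edges would enter the pocket.

**Lemma 4.3.** *No crossing is a corner of four pockets.*

*Proof.* Suppose that $e$ and $f$ cross at $x$, and that each of the four angles at $x$ belongs to a pocket. Let $g$ and $g'$ be the edges that cross $f$ next to $x$, one on each side of $x$.

The two pockets on one side of $f$ share a side along $e$. Both therefore have a side on the edge that crosses $e$ at the far end of this shared side. Their boundaries give a walk from $g$ to $g'$ in $H-\{e,f\}$. By (H1) we may assume that the cyclic order along the tour is $e,g,g',f$.

Now consider the two pockets that share the side from $x$ to $f\cap g'$. Each gives a path from $g'$ to $e$ in $H-f$. By (H1), applied to the crossing pair $g,f$, both paths contain $g$. So both pockets have a side on $g$.

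These two pockets lie on opposite sides of the line through $f$. They also lie in the closed half-plane that is bounded by the line through $e$ and contains $f\cap g'$. Hence $g$ meets the line through $f$ within this half-plane. But $g$ meets that line only at $f\cap g$, which lies strictly on the other side of $e$. □

### A plane graph of small treewidth

From each inner city draw two vertical segments, one upwards and one downwards, each up to the first point of $\tau\cup\partial P_h$. Their far ends are the two *feet* of the city. Let $\Gamma$ be the plane graph formed by $\tau$, the boundaries $\partial P_1,\dots,\partial P_h$ and these vertical segments. Its vertices are the cities, the feet, and the points where two segments cross. An edge of $\tau$ that is also a side of some $P_j$ is drawn only once.

The graph $\Gamma$ has maximum degree at most 4. The edges of $\tau$ correspond to edge-disjoint paths in $\Gamma$. No angle of $\Gamma$ inside $P_h$ exceeds $\pi$, so all faces inside $P_h$ are convex polygons.

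A point is *within $s$ steps* of a set $Y$ if some curve from the point to $Y$ meets $\Gamma$ in at most $s$ points, counting its ends. A path in $\Gamma$ with $s$ vertices gives such a curve, since the curve can run alongside the edges.

**Lemma 4.4.** *For $1\le j<h$, every point $p$ of $P_j$ outside the interior of $P_{j+1}$ is within 6 steps of $\partial P_j$.*

*Proof.* Assume that $p\notin\partial P_j$. Choose a line $\ell$ through $p$ that has $P_{j+1}$ in one of its closed half-planes. Let $Q$ be the part of $P_j$ in the other closed half-plane. The interior of $Q$ contains no city and meets $\Gamma$ only in edges of $\tau$. These edges therefore cut $Q$ into closed convex *cells*. Call a cell *exposed* if it meets $\partial P_j$. A cell that is not exposed and avoids $\ell$ is a pocket. We construct a curve from $p$ and end it on $\partial P_j$ as soon as it enters an exposed cell.

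Take a cell containing $p$. If it is not exposed, go to one of its corners $x\notin\ell$. This corner is a crossing of two edges $e$ and $f$. On each of their lines choose a ray from $x$ that avoids $\ell$, and let $W$ be the convex cone spanned by the two rays. Then $W$ avoids $\ell$. The edges $e$ and $f$ follow these rays all the way to $\partial P_j$, because the interior of $Q$ contains no city. So $W\cap Q$ is a union of cells, each of which is exposed or a pocket.

Suppose that a pocket in $W$ has a corner $y$ in the interior of $W$. The four cells at $y$ lie in $W$, and by Lemma 4.3 one of them is exposed. Call a cell in $W$ *good* if it is exposed or is a pocket with such a corner.

Let $F_1$ be the cell in $W$ with corner $x$. If $F_1$ is not good, all its corners lie on the two rays. It is then a triangle whose third side lies on an edge $g_1$ that crosses both $e$ and $f$. Let $F_2$ be the cell beyond this side. It has sides along $g_1$, $e$ and $f$. If $F_2$ is not good, it is a quadrilateral whose fourth side lies on a second edge $g_2$ that crosses both $e$ and $f$. If the cell $F_3$ beyond that side were not good either, we would obtain a third such edge, contrary to (H3).

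So one of $F_1,F_2,F_3$ is good. The resulting curve meets $\Gamma$ at most in $p$, in $x$, in one point each of $g_1$ and $g_2$, in a corner $y$, and in its end point. □

**Lemma 4.5.** *Let $v$ be a vertex of $\Gamma$ in the interior of $P_h$.*

*(a) The vertex $v$ is within 3 steps of $\partial P_h$ or of an inner city.*

*(b) If all inner cities are blue, then $v$ is within $O(\log n)$ steps of $\partial P_h$.*

*Proof.* (a) This is clear for inner cities and feet, so let $v$ be a crossing. By Lemma 4.3, one of the four convex faces at $v$ is not a pocket. Its boundary contains a point of $\partial P_h$, an inner city or a foot. We cross this face and, in the last case, continue from the foot to its city.

(b) Call the inner cities and the crossings in the interior of $P_h$ *nodes*. By (H2) there are at most $3n$ nodes. Since every foot is adjacent to a node, we may assume that $v$ is a node.

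Direct each edge of $\tau$ from blue to red. An *arc* is a piece of an edge that starts at a node and follows this direction up to the next node or to $\partial P_h$. Exactly two arcs start at each node, because all inner cities are blue. All vertices of $\Gamma$ in the interior of an arc are feet.

Let $N_s$ be the set of nodes at graph distance at most $s$ from $v$ in $\Gamma$. Suppose that all vertices on $\partial P_h$ have graph distance more than $s+11$ from $v$, and put $N=N_{s+11}$. We count the $2|N_s|$ arcs that start in $N_s$.

An arc with at most 9 feet has both ends in $N$. Let $q$ be the number of edges of $\tau$ that contain a node of $N$. An edge with $a\ge1$ such nodes carries at most $a-1$ arcs with both ends in $N$, and each node lies on two edges. So there are at most $2|N|-q$ such arcs. The set $N$ contains at most $2q$ crossings by (H2). It contains at most $q/2$ cities, as no edge has two blue ends. Hence $q\ge\frac25|N|$, and at most $\frac85|N|$ arcs are of this kind.

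On an arc with at least 10 feet, the first 10 feet belong to cities in $N$. Each city has two feet, and each foot lies on at most one arc. So at most $\frac15|N|$ arcs are of this kind.

Together we get $2|N_s|\le\frac95|N|$, that is, $|N_{s+11}|\ge\frac{10}9|N_s|$. Such growth can occur only $O(\log n)$ times, so $\partial P_h$ is at graph distance $O(\log n)$ from $v$. □

**Proposition 4.6.** *The treewidth of $\Gamma$ is $O(h+\sqrt m)$ in case (a) of Theorem 4.1, and $O(h+\log n)$ in case (b).*

*Proof.* By Lemmas 4.4 and 4.5, every vertex is within $a$ steps of the unbounded face or within 3 steps of a set $Z$ of cities. In case (a) we take $a=6h$ and let $Z$ be the set of inner cities. In case (b) we take $a=O(h+\log n)$ and $Z=\emptyset$. We show that the treewidth is $O(a+\sqrt{|Z|})$, using a standard grid argument (cf. [12]).

View $\Gamma$ on the sphere and suppose that it has a $g\times g$ grid minor. In a square subgrid $S$ with side $2s+1$, the rings around the centre give $s$ disjoint cycles of $\Gamma$. The grid has an essentially unique embedding, so these cycles bound nested closed discs around the central branch set. Let $D(S)$ be the largest of these discs. Disjoint subgrids have disjoint discs $D(S)$.

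Let $g$ be at least a sufficiently large constant times $a+\sqrt{|Z|}$. Then we can choose two disjoint square subgrids with odd sides, each of which still contains $|Z|+1$ disjoint $9\times9$ subgrids after its $a+1$ outer rings are removed. The disc of one of the two avoids the unbounded face. Consider the $|Z|+1$ small subgrids in that one.

A vertex in the central branch set of a small subgrid $S$ is separated from the unbounded face by $a+1$ disjoint cycles. It must therefore be within 3 steps of $Z$. A curve from this vertex that leaves $D(S)$ meets four disjoint cycles, so $D(S)$ contains a city of $Z$. This is impossible for $|Z|+1$ disjoint discs. Hence $g=O(a+\sqrt{|Z|})$, and (R3) completes the proof. □

## 5 Computation of an optimal tour

The graph $\Gamma$ depends on the unknown tour $\tau$, so the algorithm cannot work with it directly. We show instead that each small cut of $\Gamma$ splits the cities in a way that has a short description independent of $\tau$.

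An *interval* is a set of cyclically consecutive cities in one of the layers $L_1,\dots,L_h$. A *wedge* is the set of inner cities in an intersection of two open half-planes. Intervals and wedges are called *basic sets*.

A non-empty proper set of cities cut off by a half-plane consists of the cities strictly to the left of a directed line through two cities, together with a subset of these two. Hence there are $O(n^4)$ basic sets, and they can be listed in polynomial time. They are not affected by the perturbation made in Section 4.

**Lemma 5.1.** *Let $U$ be a set of vertices of $\Gamma$ that is left by at most $t$ edges of $\Gamma$, and let $X$ be the set of cities in $U$. Then at most $t$ edges of $\tau$ leave $X$, and $X$ is the symmetric difference of at most $6t+h+1$ basic sets.*

*Proof.* The first statement holds because the edges of $\tau$ are edge-disjoint paths in $\Gamma$. The boundaries $\partial P_j$ are disjoint cycles of $\Gamma$, so $X\cap(L_1\cup\dots\cup L_h)$ is a disjoint union of at most $t+h$ intervals. It remains to describe the inner cities of $X$ by $5t+1$ wedges.

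Mark the midpoint of each edge of $\Gamma$ that leaves $U$. Give the vertices in $U$ the label 1 and all other vertices the label 0. Extend the labels along the edges so that they change exactly at the marks.

Each face inside $P_h$ is convex and has an even number of marks on its boundary. Join an interior point of the face to these marks by segments, which we call *spokes*. There are at most $2t$ spokes in total. They divide each face into sectors, and each sector inherits the label of its part of the face boundary. The labelling now covers all of $P_h$ except the spokes, and it changes exactly when a spoke is crossed.

Choose a direction that is parallel neither to a spoke nor to a line through an inner city and an end of a spoke. From each inner city $p$ shoot a ray in this direction, and let $p'$ be the point where it leaves $P_h$. Then

$$
\operatorname{label}(p)\equiv\operatorname{label}(p')+\#\{\text{spokes met by } pp'\}\pmod 2 .
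$$

The rays that meet a given spoke start on one side of its line and between two parallel lines through its ends. The corresponding cities form the symmetric difference of two wedges. The label of $p'$ changes only when $p'$ passes a mark. So the inner cities with $\operatorname{label}(p')=1$ form the symmetric difference of at most $t+1$ sets cut off by half-planes. Altogether we need at most $4t+t+1$ wedges. □

A *hierarchy* is a rooted binary tree whose nodes are non-empty sets of cities. The root contains all cities, the leaves are singletons, and every other node, like the root, is the disjoint union of its two children. A pyramidal tour, for example, leaves each set $\{1,\dots,i\}$ with $i<n$ by only two edges, and these sets together with the singletons and the full set form a hierarchy. The following dynamic program (cf. [18, 19]) handles arbitrary hierarchies.

**Lemma 5.2.** *Let a family $\mathcal F$ of sets of cities and an integer $t\ge2$ be given. Suppose that there are an optimal tour and a hierarchy such that each set of the hierarchy belongs to $\mathcal F$ and is left by at most $t$ edges of the tour. Then an optimal tour can be found in $(|\mathcal F|\,n^t)^{O(1)}$ time.*

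*Proof.* A *state* $(X,D,M)$ consists of a non-empty proper set of cities $X\in\mathcal F$, a set $D$ of at most $t$ blue–red edges that leave $X$, and a partition $M$ of $D$ into pairs. There are $|\mathcal F|\,n^{O(t)}$ states. A *realisation* of the state partitions $X$ into alternating paths, one for each pair $\{e,f\}\in M$, running from the end of $e$ in $X$ to the end of $f$ in $X$. A path may consist of a single city.

We process the states by increasing $|X|$ and store for each the cheapest realisation found. A state with $|X|=1$ has a realisation, of cost 0, exactly if $|D|=2$.

For larger $X$ we try all pairs of states $(X_1,D_1,M_1)$ and $(X_2,D_2,M_2)$ such that $X$ is the disjoint union of $X_1$ and $X_2$, and such that $D_1$ and $D_2$ contain the same edges between $X_1$ and $X_2$. We link their stored realisations by these common edges. The pairings $M_1$ and $M_2$ determine whether this closes a cycle. If it does not, they also determine a pairing $M$ of $D=D_1\triangle D_2$. Provided that $|D|\le t$, we obtain a candidate realisation of $(X,D,M)$. At the end we treat the set of all cities in the same way, but require that the linking produces a single cycle.

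Every output is a tour. The given optimal tour induces a state on each proper set $X$ of the hierarchy. By induction from the leaves, the stored realisation of that state costs no more than the edges of this tour inside $X$. So the cheapest tour found is optimal. □

*Proof of Theorem 4.1.* Let $w$ be the upper bound from Proposition 4.6, and put $t=4(w+1)$. The algorithm lists the family $\mathcal F$ of all symmetric differences of at most $6t+h+1$ basic sets and applies Lemma 5.2. Since $|\mathcal F|=n^{O(w+h)}$, the running time is as claimed.

It remains to show that a suitable hierarchy exists. Take a nice tree decomposition of $\Gamma$ of width at most $w$ with an empty root bag. For each of its nodes, let $U$ be the set of vertices that occur in bags below the node but not in its own bag. All neighbours of $U$ outside $U$ lie in that bag. As $\Gamma$ has maximum degree at most 4, at most $t$ edges leave $U$. The same bound holds for single vertices.

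The set $U$ is empty at a leaf and contains all vertices at the root. It is unchanged at an introduce node, gains one vertex at a forget node, and is the disjoint union of the sets of the two children at a join node. Intersect all these sets, and the singletons, with the set of cities, and discard empty sets and repetitions. The result is a hierarchy. By Lemma 5.1 each of its sets belongs to $\mathcal F$ and is left by at most $t$ edges of $\tau$. □

**Corollary 5.3.** *For every norm and every colouring, the BTSP in the plane can be solved in $n^{O(\sqrt n)}$ time. It can be solved in $n^{O(1+\sqrt m)}$ time if only $m$ cities lie in the interior of the convex hull. It can be solved in $n^{O(h)}$ time if the cities lie on $h$ nested convex curves, or if all cities in the interior of the convex hull lie on $h$ parallel lines.*

*Proof.* Apply Lemma 2.1 and Theorem 4.1(a). The first two statements are the case $h=1$. In the other cases there are at most $h+1$ layers, since each layer takes all remaining cities of the outermost remaining curve, or, after the first layer, of an extreme remaining line. □

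The last result concerns the crane problem with a single straight train.

**Corollary 5.4.** *If the red cities lie on a line in $\mathbb R^d$ and the blue cities are arbitrary, then the Euclidean BTSP can be solved in $n^{O(\log n)}$ time. In particular, this case is not NP-hard unless every problem in NP can be solved in quasi-polynomial time.*

*Proof.* Rotate each blue city about the line into one fixed half-plane bounded by the line. This preserves all blue–red distances. The instance is now planar, and all red cities belong to $L_1$. Apply Lemma 2.1 and Theorem 4.1(b) with $h=1$. □

Theorem 4.1(b) likewise gives $n^{O(h+\log n)}$ time for $h$ parallel trains in the plane when the whole storage area lies on one side of the tracks. If storage positions may lie anywhere, two parallel trains already make the problem NP-hard, by Theorem 3.1.

## 6 Conclusion

Although optimal bipartite tours cross themselves, the classical solvable cases of the planar TSP with parallel lines or few inner points remain polynomially solvable for every colouring. The general planar BTSP can be solved in $2^{O(\sqrt n\log n)}$ time, which under ETH is optimal up to the logarithmic factor in the exponent. In three dimensions the TSP is still subexponential, whereas under ETH the BTSP is not.

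We have not optimised the constants in the exponents, and for convex position the algorithm of [13] is much faster than ours. Three questions remain open. Can the planar bound be improved to $2^{O(\sqrt n)}$? Is the case of collinear red cities solvable in polynomial time? Can quadrangle matrices be recognised efficiently when no layout is given?
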